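# Multiply robust dose-response estimation when every working model fails at some doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiply robust estimator of the mean response to a dose needs one correct propensity score or outcome model at that dose. This paper determines what can be estimated when, at an unknown set of at most $s$ out of $Q$ equally spaced doses, every model may be wrong and confounding may be unmeasured. We assume bounded outcomes, overlap, and working models contained in well-conditioned linear spaces of bounded dimension.

For fixed $Q$, a polynomial dose-response curve with $p$ coefficients is uniformly root-$n$ estimable if $Q\ge 2s+p$, and has no uniformly consistent estimator otherwise. If $Q-2s-p+1$ is at least a fixed fraction of $Q$ and $n\ge C_0Q\log Q$, the minimax error has order
$$
\frac1{\sqrt n}\left\{1+\frac{s}{\sqrt{Q\log(e+s^2/Q)}}\right\},
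$$
and is attained without knowing $s$. For the same range of $Q$, with failures at up to about a quarter of the doses, we find the pointwise minimax rate for Hölder curves. When $Q\to\infty$ and a fixed positive fraction below one half of the doses may fail, polynomial curves are uniformly consistently estimable exactly when $Q\le n^{1+o(1)}$. The lower bounds use an atomless covariate law and hold even without unmeasured confounding.

## 1 Introduction

Doubly robust estimators of treatment effects are consistent when either a propensity score model or an outcome regression (OR) model is correct (Scharfstein et al., 1999; Bang and Robins, 2005). Multiply robust (MR) estimators admit several models of each kind and need just one to be correct (Han and Wang, 2013; Chan and Yam, 2014). Li et al. (2020) showed that they can be read as doubly robust estimators built from combinations of the candidates.

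Naik, McCoy and Graham (2016) asked how far beyond double robustness one can go for a multivalued treatment. They combined OR and generalised propensity score (GPS) models to estimate the average potential outcome (APO) separately at each dose. Their estimator gives no protection at a dose where all the models fail. Later work smooths doubly robust pseudo-outcomes across doses (Kennedy et al., 2017; Bonvini and Kennedy, 2022), treats many treatment levels under sparsity (Kramer et al., 2026), and reduces the effect of noise in nuisance fits (Gu et al., 2026). Misspecification still enters the error of these methods, and linear smoothing spreads a bias at one dose to the others.

A multivalued treatment offers a further source of protection. If the dose-response curve is simple, the APOs are redundant, and doses at which some model holds can correct those at which none does. We make two main contributions to understanding this protection.

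First, we construct an estimator that carries out the correction. The correct model may change from dose to dose, so every candidate may be wrong as a model for the whole dose range. The failing doses need not be known, and treatment need not be unconfounded at them.

Second, we prove matching lower bounds. Under the conditions of Theorem 4, a polynomial curve keeps the root-$n$ rate exactly when $s=O(\sqrt Q)$. If a fixed minority fraction of the doses fails, the best rate is $\{Q/(n\log Q)\}^{1/2}$. Theorem 5 treats nonparametric curves. Theorem 6 treats designs with very few observations per dose, including those in which most doses are never observed.

The closest ideas come from other problems. The count $Q\ge2s+p$ is the decoding radius of the codes of Reed and Solomon (1960), and resembles the majority rule for invalid instruments (Kang et al., 2016). The function of $(s,Q)$ in Theorem 4 was found by Kotekal and Gao (2025) for a scalar Gaussian location with $s$ shifted coordinates and a common variance, following Fourier methods such as that of Cai and Jin (2010). Qiao and Valiant (2018) study batches of data, some of which are adversarial. Here the target is a curve, each APO depends on unknown nuisance functions, and the noise has an unknown distribution and variance at every dose. Theorem 6 concerns a regime where the Gaussian rate is incorrect. We know of no earlier minimax theory for failure of multiple robustness at unknown doses.

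Section two sets out robustness at a single dose. Section three defines the estimator, states the theorems and proves the first two. Section four gives examples and section five concludes. The appendix proves Theorem 6.

## 2 Robust estimation at a single dose

We observe $n$ independent copies of $(Y,D,X)$. The dose $D$ takes the values $d_q=q/Q$, $q=1,\dots,Q$, with $Q\ge2$. The potential outcomes satisfy $|Y(d_q)|\le1$ and $Y=Y(D)$. Write
$$
\mu(d_q)=\mathbb E\,Y(d_q),\qquad \pi_q(x)=\mathbb P(D=d_q\mid X=x),\qquad a_q(x)=\mathbb E(Y\mid X=x,D=d_q).
$$
Dose $d_q$ is *unconfounded* if $Y(d_q)$ is independent of $I(D=d_q)$ given $X$. This is the weak unconfoundedness of Imbens (2000), imposed at one dose. It gives $\mu(d_q)=\mathbb E\,a_q(X)$.

The working models at dose $d_q$ are collected in a known linear space $\mathcal H_q$ of functions of $x$, which contains the constants. For given GPS candidates $\pi^1,\dots,\pi^J$ and OR candidates $a^1,\dots,a^K$, take
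$$
\mathcal H_q=\operatorname{span}\{1,\ 1/\pi^j(d_q\mid\cdot),\ a^k(\cdot,d_q):\ j\le J,\ k\le K\}.
$$
A linear OR model with unknown coefficients contributes all its regressors. Let $\phi_q$ be a known basis of $\mathcal H_q$, written as a vector. For a fixed known $\lambda\in(0,1/2]$ we assume, for all $q$ and $x$,

- **(A1)** $\lambda\le Q\pi_q(x)\le1/\lambda$;
- **(A2)** $|\phi_q(x)|\le1$ and $\mathbb E\{\phi_q(X)\phi_q(X)^T\}\succeq\lambda I$.

Here $|\cdot|$ is the Euclidean norm, so $\dim\mathcal H_q\le1/\lambda$. For the lower bounds we also assume that some atomless law of $X$ satisfies (A2).

Put $\kappa=\lambda^3$. The density of $X$ given $D=d_q$, relative to the law of $X$, is at least $\lambda^2$. Hence $G_q=\mathbb E(\phi_q\phi_q^T\mid D=d_q)\succeq\kappa I$. Define
$$
b_q=G_q^{-1}\mathbb E(\phi_qY\mid D=d_q),\qquad \theta_q=\mathbb E\{\phi_q(X)\}^Tb_q .
$$
The following standard identity shows that $\theta_q$ is multiply robust.

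**Lemma 1.** *Let $e_q^\pi$ and $e_q^a$ be the distances from $1/(Q\pi_q)$ and $a_q$ to $\mathcal H_q$ in $L^2(Q\pi_q\,dP_X)$. If $d_q$ is unconfounded, then $|\theta_q-\mu(d_q)|\le e_q^\pi e_q^a$.*

*Proof.* In this $L^2$ space, $\phi_q^Tb_q$ is the projection of $a_q$ on $\mathcal H_q$. So for every $w\in\mathcal H_q$,
$$
\theta_q-\mu(d_q)=\mathbb E\big[Q\pi_q\{1/(Q\pi_q)-w\}(\phi_q^Tb_q-a_q)\big].
$$
Apply the Cauchy–Schwarz inequality and minimise over $w$. ∎

## 3 A dose-response estimator that is robust across doses

**Definition 2.** (Covered doses) A dose $d_q$ is *covered* if it is unconfounded and at least one of $1/\pi_q$ and $a_q$ belongs to $\mathcal H_q$. For a class $\mathcal F$ of curves, $\mathcal M(s,\mathcal F)$ is the set of laws satisfying (A1) and (A2), with at most $s$ uncovered doses, whose APOs lie on a curve in $\mathcal F$.

Fix $\eta\in(0,1/4)$. For a given loss, the *minimax error* is
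$$
R(s,\mathcal F)=\inf\Big\{t:\ \text{some estimator has }\sup_{P\in\mathcal M(s,\mathcal F)}P(\text{loss}>t)\le\eta\Big\}.
$$
Estimators may be randomised. The constants $c,C,C_0$, and those implicit in $\asymp$, depend only on $\lambda,\eta$ and the fixed parameters $p,\gamma,\beta,\varepsilon_0$ below. We take $C_0\ge1$.

The estimator works on a window $W$ of $m\ge p$ consecutive doses. Write $\|f\|=\max_{q\in W}|f(d_q)|$. Let $\mathcal G$ be a finite $n^{-1/2}$-net of the polynomials of degree less than $p$ with $\|f\|\le2$. Set
$$
\rho=1-\kappa/2,\qquad \sigma=2/\kappa,\qquad N=\kappa\lambda n/(16Q).
$$
The constants $A$ and $m_0$ are chosen in the proof of Lemma 9.

**Definition 3.** (The estimator $\hat f$)

1. For $q\in W$, let $v_q$ be the mean of $\phi_q(X_i)$ over the first $\lfloor n/2\rfloor$ units.

2. Independently for each $q\in W$, draw $M_q\sim\text{Poisson}(N)$. Form variables $Z_{q1},\dots,Z_{qM_q}$ from the remaining units with $D=d_q$. For each variable, draw $\tau$ with $\mathbb P(\tau=t)=(1-\rho)\rho^t$, $t\ge0$. Take the next $\tau+1$ unused pairs $(\phi_q(X),Y)$, call them $(\varphi_i,y_i)$, and put
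$$
Z=\frac{v_q^T(I-\varphi_1\varphi_1^T)\cdots(I-\varphi_\tau\varphi_\tau^T)\,\varphi_{\tau+1}y_{\tau+1}}{(1-\rho)\rho^\tau}.\tag{1}
$$
If the units run out, return $\hat f=0$.

3. If $m<m_0$, put $\hat\theta_q=N^{-1}\sum_iZ_{qi}$. Return a $g\in\mathcal G$ minimising the $\lceil(m+p)/2\rceil$-th smallest of the residuals $|\hat\theta_q-g(d_q)|$.

4. If $m\ge m_0$, then for $l=1,\dots,\lceil\log m\rceil$ put $\Omega_l=\sqrt{lN}/\sigma$ and $t_l=Ae^{2l}/\sqrt m$. Define
$$
\Phi_q(\omega)=\prod_{i=1}^{M_q}\Big(1+\frac{\mathrm i\omega Z_{qi}}N\Big),\qquad
\nu_{ql}(y)=\frac1{2\pi}\int_{-\Omega_l}^{\Omega_l}\Big(1-\frac{|\omega|}{\Omega_l}\Big)\Phi_q(\omega)e^{-\mathrm i\omega y}\,d\omega,
$$
$$
T_l(f,g)=\frac1m\sum_{q\in W}\int\operatorname{sign}\big\{|y-g(d_q)|-|y-f(d_q)|\big\}\,\nu_{ql}(y)\,dy.\tag{2}
$$

5. Say that $f$ *beats* $g$ if $|T_l(f,g)|>t_l$ for some $l$, and $T_l(f,g)>0$ at the largest such $l$. Return an $f\in\mathcal G$ minimising
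$$
\operatorname{rad}(f)=\max\{\|f-g\|:\ g\in\mathcal G,\ f\text{ does not beat }g\}.
$$

The real function $\nu_{ql}$ is a signed density whose expectation concentrates near $\theta_q$ on the scale $1/\Omega_l$. For large $l$ this is finer than the standard error at a single dose. In (2) each dose votes for the nearer of two curves, and its expected vote lies in $[-1,1]$ however biased the dose is.

The ingredients have separate origins. Formula (1) is a randomised Neumann series (Forsythe and Leibler, 1950). The product $\Phi_q$ is a Poisson estimator of an exponential (Beskos et al., 2006), and $\nu_{ql}$ is a deconvolution kernel (Stefanski and Carroll, 1990). Step 3 is the least quantile fit of Rousseeuw (1984). Step 5 combines estimation by tests (Birgé, 2006) with a choice of resolution in the manner of Lepski (1990).

Our rates involve the increasing function
$$
\Lambda(x)=1+\frac{x}{\log(e+x)}.
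$$

**Theorem 4.** (Polynomial curves) *Let $\mathcal F_p$ be the polynomials of degree less than $p$, where $1\le p\le Q$, and let the loss be the largest absolute error over the doses.*

*(a) If $Q<2s+p$, then $R(s,\mathcal F_p)\ge1/20$ for every $n$.*

*(b) Fix $\gamma\in(0,1)$. If $Q-2s-p+1\ge\gamma Q$ and $n\ge C_0Q\log Q$, then*
$$
R(s,\mathcal F_p)\asymp\sqrt{\Lambda(s^2/Q)/n}.
$$
*The estimator of Definition 3 with $m=Q$ attains this rate and does not use $s$.*

For fixed $Q$, part (b) with $\gamma=1/Q$ covers every case left by part (a).

For $\beta>0$ put $p=\lceil\beta\rceil$. Let $\mathcal C^\beta$ be the functions on $[0,1]$ whose derivatives of orders $0,\dots,p-1$ are bounded by one, the last being Hölder with exponent $\beta-p+1$ and constant one.

**Theorem 5.** (Smooth curves) *Let the loss be the absolute error at any prescribed dose $d_*$. If $1\le s\le Q/4-p$ and $n\ge C_0Q\log Q$, then, with $Q_n=Qn^{-1/(2\beta+1)}$,*
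$$
R(s,\mathcal C^\beta)\asymp n^{-\beta/(2\beta+1)}\Lambda(s^2/Q_n)^{\beta/(2\beta+2)}+(s/Q)^\beta .
$$
*The estimator of Definition 3 attains this rate on a window chosen using $s$ and $\beta$.*

**Theorem 6.** (Sparsely observed doses) *Use the loss of Theorem 4 and fix $\varepsilon_0,\gamma>0$. If $s\ge\varepsilon_0Q$, $Q-2s-p+1\ge\gamma Q$ and $n\le C_0Q\log Q$, then*
$$
R(s,\mathcal F_p)\asymp\min\Big\{1,\ \frac{\log(e+Q\log Q/n)}{\log Q}\Big\}.
$$

Let $n,Q\to\infty$ and $s=\lfloor\varepsilon Q\rfloor$ for a fixed $\varepsilon\in(0,1/2)$. Theorems 4 and 6 then show that the minimax error tends to zero if and only if $\limsup\log Q/\log n\le1$.

### 3.1 Upper bounds

**Lemma 7.** *Let $(\varphi_i,y_i)$ be i.i.d. with $|\varphi_i|,|y_i|\le1$ and $G=\mathbb E\varphi\varphi^T\succeq\kappa I$. For fixed $|v_q|\le1$, the variable (1) satisfies $\mathbb EZ=v_q^TG^{-1}\mathbb E(\varphi y)$ and $\mathbb EZ^2\le\sigma^2$.*

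*Proof.* For any vector $u$,
$$
\mathbb E|(I-\varphi\varphi^T)u|^2=|u|^2-\mathbb E\{(2-|\varphi|^2)(\varphi^Tu)^2\}\le(1-\kappa)|u|^2 .
$$
Therefore
$$
\mathbb EZ^2\le\sum_{t\ge0}\frac{(1-\kappa)^t}{(1-\rho)\rho^t}\le\frac4{\kappa^2}.
$$
By independence, $\mathbb EZ=\sum_{t\ge0}v_q^T(I-G)^t\mathbb E(\varphi y)$, which is the stated mean. ∎

**Lemma 8.** *(a) Suppose that the $Z_{qi}$ are i.i.d. and independent of $M_q$, with mean $\vartheta_q$ and second moment at most $\sigma^2$. Let $F(x)=(1-\cos x)/(\pi x^2)$ be the Fejér density. For any $N>0$ and $l\ge1$,*
$$
\mathbb E\,\nu_{ql}(y)=\Omega_lF\{\Omega_l(y-\vartheta_q)\},\qquad \mathbb E\|\nu_{ql}\|_1^2\le4e^{2l}.
$$

*(b) Let $T$ be defined by (2) from any independent random signed densities $\nu_q$ with $\mathbb E\|\nu_q\|_1^2\le V^2$. Then*
$$
\mathbb E\max_{f,g\in\mathcal G}|T(f,g)-\mathbb ET(f,g)|\le CV/\sqrt m .
$$

*Proof.* (a) Drop the subscripts. A Poisson product satisfies $\mathbb E\prod_{i\le M}\psi(Z_i)=\exp[N\{\mathbb E\psi(Z)-1\}]$. Thus $\mathbb E\Phi(\omega)=e^{\mathrm i\omega\vartheta}$. Since $F$ has Fourier transform $(1-|\omega|)_+$, the first claim follows.

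Put $\Psi(t)=e^{-\mathrm i\Omega t\vartheta}\Phi(\Omega t)$. The same product formula gives
$$
\mathbb E\,\Psi(t)\overline{\Psi(t')}=e^{\alpha tt'},\qquad \alpha=\Omega^2\mathbb EZ^2/N\le l .
$$
We may differentiate under the expectation, because $\prod_i(1+x|Z_i|/N)$ is square integrable for every $x>0$. For $|t|\le1$ we obtain $\mathbb E|\Psi(t)|^2\le e^l$ and $\mathbb E|\Psi'(t)|^2\le(l+l^2)e^l$.

The function $x\mapsto\nu(\vartheta+x/\Omega)/\Omega$ has Fourier transform $H(t)=(1-|t|)_+\Psi(t)$. Cauchy–Schwarz with the weight $1+x^2$, followed by Plancherel's identity, gives
$$
\|\nu\|_1^2\le\frac12\int_{-1}^1\big(|H|^2+|H'|^2\big).\tag{3}
$$
The expectation of the right side is at most $(3+2l+2l^2)e^l\le4e^{2l}$.

(b) The sign in (2) equals
$$
\chi(q,y)=\operatorname{sign}\{f(d_q)-g(d_q)\}\,\operatorname{sign}\{2y-f(d_q)-g(d_q)\}.
$$
Each factor is the sign of a function from a vector space of dimension at most $p+1$. So the class of all $\chi$ has $\delta$-covering number at most $(C/\delta)^C$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Section 2.6).

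Symmetrise with independent signs $\epsilon_q$. Given the $\nu_q$, draw $y_q$ from the density $|\nu_q|/\|\nu_q\|_1$. Then $\int\chi(q,y)\nu_q(y)\,dy$ is the conditional mean of $\|\nu_q\|_1\operatorname{sign}\{\nu_q(y_q)\}\chi(q,y_q)$. By Jensen's inequality and symmetry of the $\epsilon_q$, the expectation in (b) is at most
$$
\frac2m\,\mathbb E\max_\chi\Big|\sum_q\epsilon_q\|\nu_q\|_1\chi(q,y_q)\Big| .
$$
Apply Dudley's entropy bound conditionally, using the measure with mass proportional to $\|\nu_q\|_1^2$ at $(q,y_q)$. This bounds the display by $Cm^{-1}\mathbb E(\sum_q\|\nu_q\|_1^2)^{1/2}\le CV/\sqrt m$. ∎

For real $m>0$ define
$$
r(m)=\Big\{\frac{Q\,\Lambda(s^2/m)}{nm}\Big\}^{1/2}.
$$
This function decreases in $m$, and changes by a bounded factor when $m$ does.

**Lemma 9.** *Suppose that $n\ge C_0Q\log Q$ and $m-2s-p+1\ge\gamma m$. Fix $U\subset W$ with $|U|\le s$, and a polynomial $f$ of degree less than $p$ with $\|f\|\le2$. With probability at least $1-\eta$,*
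$$
\|\hat f-f\|\le C\Big\{r(m)+\frac1m\sum_{q\in W\setminus U}|\theta_q-f(d_q)|\Big\}.\tag{4}
$$

*Proof.* **Reduction to independent doses.** Generate the second part of the sample by drawing its doses first, and then reading $(X,Y)$ from $Q$ independent infinite i.i.d. streams. The number of units available at a dose is binomial with mean at least $\lambda n/(2Q)$. The number requested in step 2 is a Poisson sum of geometric variables, with mean $2N/\kappa=\lambda n/(8Q)$.

By Chernoff's inequality, a shortage at some dose has probability at most $2Qe^{-cn/Q}$, which is at most $\eta/4$ for large $C_0$. At this cost we may analyse the procedure run on the infinite streams.

Put $\vartheta_q=v_q^Tb_q$. Since $|b_q|\le1/\kappa$, we have $\mathbb E|\vartheta_q-\theta_q|\le Cn^{-1/2}$. Hence $m^{-1}\sum_{q\in W}|\vartheta_q-\theta_q|\le Cn^{-1/2}$ with probability at least $1-\eta/4$. Condition on the first part of the sample. The doses are now independent, and Lemmas 7 and 8 apply with means $\vartheta_q$.

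As $n^{-1/2}\le r(m)$, we may replace $f$ by its nearest point in $\mathcal G$. Write
$$
\delta_q=|\vartheta_q-f(d_q)|,\qquad \bar\delta=\frac1m\sum_{q\in W\setminus U}\delta_q .
$$
It suffices to prove that $\|\hat f-f\|\le C\{r(m)+\bar\delta\}$ with conditional probability at least $1-\eta/4$.

**Small windows.** Let $m<m_0$, $k=\lceil(m+p)/2\rceil$ and $E=\max_{q\in W\setminus U}|\hat\theta_q-f(d_q)|$. Since $m-2s\ge p$, we have $|W\setminus U|\ge k$. So $\hat f$ has residuals at most $E$ on some $k$ doses. At least $2k-m\ge p$ of these lie outside $U$, and there $|\hat f-f|\le2E$. Lagrange interpolation gives $\|\hat f-f\|\le CE$.

Each $\hat\theta_q$ has mean $\vartheta_q$ and variance at most $\sigma^2/N$. Thus $E\le C(N^{-1/2}+\bar\delta)$ with the required probability, and $N^{-1/2}\le Cr(m)$.

**Expected votes in large windows.** Let $m\ge m_0\ge16p/\gamma$, and put $\varepsilon=s/m\le(1-\gamma)/2$. For $g\ne f$ we claim that, with $u=c\|f-g\|$,
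$$
\#\{q\in W:\ |f(d_q)-g(d_q)|<4u\}\le\gamma m/8.\tag{5}
$$
Rescale the window to a grid in $[0,1]$ of spacing $1/m$, and put $\delta=\gamma/(32p)$. At most $(p-1)(2\delta m+1)\le\gamma m/8$ grid points lie within $\delta$ of a complex root of $f-g$. If $x$ is any other grid point, $z$ is a root and $x'\in[0,1]$, then $|x'-z|\le(1+1/\delta)|x-z|$. Multiplying over the roots proves (5).

Let $S(x)=2\int_0^xF$. This function is odd and increasing, tends to one, and satisfies $S(x)\asymp\min(x,1)$ for $x>0$. By Lemma 8(a), the expected vote of dose $q$ at resolution $\Omega$ is
$$
\operatorname{sign}\{f(d_q)-g(d_q)\}\;S\big(\Omega[\vartheta_q-\{f(d_q)+g(d_q)\}/2]\big).
$$
We bound it in three cases.

- If $\delta_q\le u$ and $|f(d_q)-g(d_q)|\ge4u$, it is at least $S(\Omega u)$.
- If $\delta_q\le u$ and $|f(d_q)-g(d_q)|<4u$, it is at least $-S(\Omega u)$.
- If $\delta_q>u$, it is at least $-S(\Omega\delta_q)\ge-CS(\Omega u)\delta_q/u$.

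In every case it is at least
$$
S(\Omega u)\big[1-2I\{|f(d_q)-g(d_q)|<4u\}-C\delta_q/u\big].
$$
Use this bound outside $U$ and the bound $-1$ inside $U$. If $u\ge C\bar\delta$ for a large enough $C$, then (5) gives, for every $l$,
$$
\mathbb ET_l(f,g)\ge(1-\varepsilon-\gamma/2)S(\Omega_lu)-\varepsilon\ge\tfrac12S(\Omega_lu)-\varepsilon.\tag{6}
$$

**Choice of resolution.** By Lemma 8 and Markov's inequality, the event
$$
\max_{g,g'\in\mathcal G}|T_l(g,g')-\mathbb ET_l(g,g')|\le t_l\quad\text{for all }l
$$
fails with probability at most $CA^{-1}\sum_le^{-l}$. Choose $A$ to make this at most $\eta/4$, and work on the event.

Put $l_*=\max\{1,\lfloor\frac18\log(e+s^2/m)\rfloor\}$. Then $t_{l_*}\le Cm^{-1/2}(e+s^2/m)^{1/4}$. Since $s\le m$, we can choose $m_0$ so that $t_{l_*}\le\gamma/8$. Consequently $2\varepsilon+4t_{l_*}\le1-\gamma/2$.

The properties of $S$ give $S(Cx)>x$ for $0<x\le1-\gamma/2$. Set
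$$
R_*=C\{(\varepsilon+t_{l_*})/\Omega_{l_*}+\bar\delta\}
$$
with $C$ large. If $\|f-g\|>R_*$, then (6) gives $\mathbb ET_l(f,g)>2t_{l_*}$ for all $l\ge l_*$. Hence $T_{l_*}(f,g)>t_{l_*}$, and $T_l(f,g)>-t_l$ for every larger $l$. So $f$ beats $g$, and $\operatorname{rad}(f)\le R_*$.

Suppose that $\|\hat f-f\|>R_*$. Then $f$ beats $\hat f$, so by antisymmetry of $T_l$, $\hat f$ does not beat $f$. This gives $\operatorname{rad}(\hat f)>R_*\ge\operatorname{rad}(f)$, a contradiction. Finally,
$$
\frac{\varepsilon+t_{l_*}}{\Omega_{l_*}}\le\frac{C(1+s/\sqrt m)}{\{mN\log(e+s^2/m)\}^{1/2}}\le Cr(m).\qquad∎
$$

For the upper bound in Theorem 4(b), take $m=Q$, $f=\mu$ and $U$ the set of uncovered doses. The sum in (4) vanishes by Lemma 1.

For Theorem 5 put $x=s^2/Q_n$ and $h=n^{-1/(2\beta+1)}\Lambda(x)^{1/(2\beta+2)}$. The claimed rate is $h^\beta+(s/Q)^\beta$. We have $h^{2\beta+2}\le1+s^2/(nQ)\le2$ and $s^2/(Qh)=x\Lambda(x)^{-1/(2\beta+2)}$. As $1\le\Lambda(x)\le1+x$, it follows that $\log\{e+s^2/(Qh)\}\asymp\log(e+x)$. Considering $x\le1$ and $x>1$ separately gives $\Lambda\{s^2/(Qh)\}\asymp\Lambda(x)^{(2\beta+1)/(2\beta+2)}$, and therefore
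$$
r(Qh)\asymp h^\beta.\tag{7}
$$

Take a window containing $d_*$ with $m=\min[Q,\max\{\lceil Qh\rceil,4(s+p)\}]$ doses. Let $f$ be the Taylor polynomial of $\mu$ at $d_*$, so that $\|f-\mu\|\le(m/Q)^\beta$ and $\|f\|\le2$. Lemma 9 with $\gamma=1/2$ bounds the error at $d_*$ by $C\{r(m)+(m/Q)^\beta\}$. By (7) and $s\ge1$, this is at most $C\{h^\beta+(s/Q)^\beta\}$.

### 3.2 Lower bounds

We first show that an uncovered dose can imitate a covered dose with a different APO. The use of rapidly varying nuisance functions follows Robins and Ritov (1997).

Fix an atomless $P_X$ satisfying (A2). For $\zeta\in[-1/10,1/10]^Q$, let $P_\zeta$ be the law under which $X\sim P_X$ is independent of $(D,Y)$, $D$ is uniform, and $Y\in\{-1,1\}$ has mean $\zeta_q$ given $D=d_q$.

**Lemma 10.** *Let $|f(d_q)|\le1/10$ for all $q$. Then $P_\zeta^n$ is a limit in total variation of mixtures of $n$-sample laws with the following properties. Each component satisfies (A1) and (A2), is unconfounded at all doses, has APOs $f(d_q)$, and is covered wherever $\zeta_q=f(d_q)$.*

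*Proof.* Choose $w_1,\dots,w_Q$ with sum zero and $1/4\le|w_q|\le1/2$. Pairs $(1/2,-1/2)$ and at most one triple $(1/2,-1/4,-1/4)$ suffice.

Split the covariate space into $B$ pairs of cells, all of equal probability. On each pair let $\xi(x)$ take the values $1$ and $-1$, in an order chosen by an independent fair coin. For each realisation put
$$
\pi_q(x)=\frac{1+w_q\xi(x)}Q,\qquad a_q(x)=f(d_q)+\frac{\zeta_q-f(d_q)}{w_q}\,\xi(x).
$$
Then $|a_q|\le9/10$. Draw $Y(d_q)\in\{-1,1\}$ with mean $a_q(X)$, independently of $D$ given $X$. Since $\int\xi\,dP_X=0$, the APOs are $f(d_q)$. If $\zeta_q=f(d_q)$, then $a_q$ is constant and so lies in $\mathcal H_q$.

With probability at least $1-n^2/B$, the $X_i$ fall in distinct pairs of cells. Given such covariates, the $\xi(X_i)$ are independent fair signs. Averaging over them gives independent pairs $(D_i,Y_i)$, with probability $(1+y\zeta_q)/(2Q)$ at $(d_q,y)$. Let $B\to\infty$. ∎

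Part (iii) of the next lemma uses priors with matching moments, as in Cai and Low (2011).

**Lemma 11.** *Suppose that $0,f\in\mathcal F$, that $f$ vanishes at all doses outside a set $W$ of size $m$, and that $\Delta=\max_q|f(d_q)|\le1/10$. The minimax error at each dose $d$ is at least $|f(d)|/2$ if any of the following holds:*

*(i) $m\le2s$;*

*(ii) $\Delta^2\le Q/(20nm)$;*

*(iii) $1\le s\le m$ and, for some integer $k\ge1$ and some $0<b\le1/10$,*
$$
\Delta\le\frac{sb}{20mk},\qquad \frac{s^2}m\sum_{i>k}\frac{(nb^2/Q)^i}{i!}\le1.\tag{8}
$$

*Proof.* We construct two priors for $\zeta$. Under the first, $\zeta$ differs from $0$ at no more than $s$ doses. Under the second, it differs from $f$ at no more than $s$ doses. The two mixtures of $P_\zeta^n$ will be at total variation distance less than $1/2$.

Lemma 10 converts these into two mixtures over $\mathcal M(s,\mathcal F)$, with curves $0$ and $f$, still at distance less than $1/2$. Every estimator then errs by at least $|f(d)|/2$ with probability above $1/4$ under some law in the model.

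(i) Split $W$ into two sets of size at most $s$. Put $\zeta_q=f(d_q)$ on the first set and $\zeta_q=0$ elsewhere. This one vector serves for both priors.

(ii) Use $\zeta=0$ and $\zeta_q=f(d_q)$. The Kullback–Leibler divergence is at most $nm\Delta^2/Q\le1/20$, and Pinsker's inequality applies.

(iii) Put $\varepsilon'=s/(20m)$. By Bernstein's inequality, a polynomial of degree at most $k$ bounded by one on $[-b,b]$ has derivative bounded by $2k/b$ on $[-b/2,b/2]$. So on such polynomials the functional $P\mapsto P\{f(d_q)\}-P(0)$ has norm at most $2k\Delta/b\le2\varepsilon'$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a difference $\Gamma_q^+-\Gamma_q^-$ of positive measures on $[-b,b]$ with total mass at most $2\varepsilon'$. It vanishes on constants, so the two measures have a common mass $\alpha_q\le\varepsilon'$. Set $\zeta_q=0$ outside $W$. For $q\in W$, draw $\zeta_q$ independently from
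$$
H_q^0=\frac{\delta_0+\Gamma_q^+}{1+\alpha_q}\qquad\text{or}\qquad H_q^1=\frac{\delta_{f(d_q)}+\Gamma_q^-}{1+\alpha_q}
$$
under the two priors respectively. These laws share their first $k$ moments. For $i>k$, their $i$-th moments differ by at most $\Delta^i+2\varepsilon'b^i\le3\varepsilon'b^i$.

Condition on all doses and covariates, and let $n_q$ units receive $d_q$. Relative to fair signs, their outcomes have density $\int\prod_i(1+zy_i)\,dH_q^j(z)$, which is at least $1/2$ when $j=0$. Products of distinct fair signs are orthonormal. So the chi-squared divergence at this dose is at most
$$
18\varepsilon'^2\sum_{i>k}\binom{n_q}ib^{2i}.
$$
Outcomes at different doses are conditionally independent, and $\mathbb E\binom{n_q}i\le(n/Q)^i/i!$. By (8), the total Kullback–Leibler divergence is at most $18/400$. The total variation distance is therefore at most $0.15$.

Under each prior, the expected number of doses at which $\zeta$ differs from the corresponding curve is at most $s/20$. Conditioning this number to be at most $s$ moves each mixture by at most $1/20$. The final distance is at most $1/4$. ∎

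When $n\ge Q\log Q$ and $s\le m$, the lemma applies whenever
$$
\Delta\le c\,r(m).\tag{9}
$$
If $s^2\le m$, this follows from (ii). Otherwise use (iii) with $k=\lceil\log(e+s^2/m)\rceil\le4\log Q$ and $b=\sqrt{kQ/n}/25\le1/10$. The series in (8) is at most $\sum_{i>k}e^{-i}\le m/s^2$, and $sb/(mk)\asymp r(m)$.

For Theorem 4(a), take a nonzero polynomial of degree $p-1$ that vanishes at $p-1$ doses, scaled so that $\Delta=1/10$. It is nonzero at $Q-p+1\le2s$ doses, so (i) applies. For Theorem 4(b), take a constant curve and use (9) with $m=Q$.

For Theorem 5, fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $0\le\psi\le\psi(0)=1$. For $0<t\le1$ and small $c$, the curve
$$
f_t(d)=ct^\beta\psi\{(d-d_*)/t\}
$$
lies in $\mathcal C^\beta$ and is nonzero at no more than $\lceil Qt\rceil$ doses. Taking $t=s/Q$ in (i) gives the lower bound $c(s/Q)^\beta$. If $h>s/Q$, also take $t=\min(h,1)$ and $m=\lceil Qt\rceil\ge s$. Then $m\asymp Qh$, so (7) and (9) give the lower bound $ch^\beta$.

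Together with Section 3.1, this proves Theorems 4 and 5. The lower bounds use only laws that are unconfounded at every dose. Hidden confounding at the uncovered doses therefore costs no more, in rate, than misspecification at those doses.

### 3.3 Numerical implementation

By Fourier inversion, each vote in (2) is computed from
$$
\int\operatorname{sign}(y-z)\,\nu_{ql}(y)\,dy=\frac2\pi\int_0^{\Omega_l}\Big(1-\frac\omega{\Omega_l}\Big)\operatorname{Im}\{\Phi_q(\omega)e^{-\mathrm i\omega z}\}\frac{d\omega}\omega .
$$
The net can have $O(n^{p/2})$ elements, so $O(n^pm\log m)$ such integrals suffice. The constants in Definition 3 were chosen for the proofs and have not been tuned for practice.

Nonlinear working models can be fitted on an independent sample and placed in $\mathcal H_q$, provided that (A2) holds for the fitted basis. Such models will usually be only approximately correct. Suppose that the doses outside $U$, with $|U|\le s$, are unconfounded. Under the other conditions of Theorem 4(b), Lemmas 1 and 9 bound the error by
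$$
C\Big\{\sqrt{\Lambda(s^2/Q)/n}+\frac1Q\sum_{q\notin U}e_q^\pi e_q^a\Big\}
$$
with probability at least $1-\eta$. If every dose is unconfounded, we may choose $U$ to remove the $s$ largest products from the usual doubly robust remainder.

## 4 Examples

The following are consequences of the theorems. We report no simulations.

**Few doses.** The design of Naik et al. (2016) has four doses and a quadratic curve. By Theorem 4(a), a single unknown uncovered dose rules out uniform consistency in a design of this size. With five doses, one uncovered dose can be corrected at the root-$n$ rate. For instance, an OR model could hold at two doses, a GPS model at two others, and no model at the fifth.

**Many doses.** Suppose that the dose-specific estimates share a bias of constant size at $s$ doses. A least squares polynomial fit to them has bias of order $s/Q$. Table 1 compares this with Theorem 4(b).

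*Table 1. Orders of error for a polynomial curve when $n\ge C_0Q\log Q$ and $Q\to\infty$.*

| Uncovered doses | Bias of least squares pooling | Minimax error |
|---|---|---|
| $s\asymp Q^{1/2}$ | $Q^{-1/2}$ | $n^{-1/2}$ |
| $s\asymp Q^{3/4}$ | $Q^{-1/4}$ | $Q^{1/4}(n\log Q)^{-1/2}$ |
| $s=\lfloor0.4\,Q\rfloor$ | $1$ | $Q^{1/2}(n\log Q)^{-1/2}$ |

**Smooth curves.** Take $\beta=2$ and $Q\asymp n^{3/5}$. A linear smoother with the usual bandwidth averages about $n^{2/5}$ doses. It keeps the rate $n^{-2/5}$ against only a bounded number of uncovered doses. By Theorem 5, that rate remains attainable exactly when $s=O(n^{1/5})$.

## 5 Conclusions

For a multivalued treatment with a polynomial or smooth dose-response curve, a correct working model is not needed at the dose of interest. Under overlap and conditioning assumptions, we have found how many failures the other doses can correct and the minimax error of the correction.

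Several questions remain outside these results. We give rates and not sharp constants, and the dimension of the working spaces is bounded. For growing $Q$, the uncovered fraction is kept away from one half. The window in Theorem 5 uses $s$ and $\beta$, and Theorem 6 does not treat an uncovered fraction that tends to zero.

## Appendix

### Proof of Theorem 6

Put $x=Q\log Q/n\ge1/C_0$ and $L=\log Q/\log(e+x)$. The claimed rate is $\min(1,1/L)$.

**Lower bound.** Use Lemma 11(iii) with a constant curve, $m=Q$, $b=1/10$ and $k=\lceil CL\rceil$. For large $C$,
$$
\frac{kQ}{en}\ge\frac{Cx}{e\log(e+x)}\ge2\sqrt{e+x}.
$$
Since $i!\ge(i/e)^i$, the series in (8) is at most $(e+x)^{-k/2}\le1/Q$. So (8) holds with $\Delta=\varepsilon_0/(200k)\asymp\min(1,1/L)$.

**Upper bound.** If $L$ is below a large constant, the estimator zero suffices. Otherwise $Q$ is large, because $L\le\log Q$. Also $n\ge\sqrt Q\log Q$, because $L\ge2$, and hence $n^{-1/2}\le C/L$. Put $k=\lfloor c_1L\rfloor$, with $c_1$ small and chosen below. We may assume that $k$ exceeds any required constant.

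Most doses may have fewer than $k$ units. We therefore construct an unbiased estimator of the mean output of a procedure that is allowed $k$ units at each dose.

*Poisson sampling.* Compute and condition on the $v_q$ as before. Keep a $\text{Poisson}(n/4)$ number of the remaining units, which is possible except with probability $e^{-cn}$. As in Lemma 9, we analyse the procedure with an unlimited supply.

The pairs $(\phi_q(X),Y)$ at the different doses then form independent Poisson processes. Write their intensities as $I_0\Pi_q$, where $I_0=n/(4\lambda Q)$. By (A1), $\Pi_q$ has mass at most one. Complete it to a probability measure $\Pi_q'$ by adding an atom at the zero pair. Under $\Pi_q'$ the Gram matrix is $\lambda Q\,\mathbb E(\pi_q\phi_q\phi_q^T)\succeq\kappa I$, and the regression coefficient is still $b_q$.

*A procedure using $k$ draws.* Consider steps 2 and 4 of Definition 3 applied to i.i.d. draws from $\Pi_q'$. Use Poisson mean $N=\kappa k/8$ and the single level $l=\lfloor c_2k\rfloor$. Then $\Omega=\Omega_l\asymp k$. The number of draws requested has mean $k/4$, and exceeds $k$ with probability at most $e^{-ck}$.

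Set the resulting signed density to zero when more than $k$ draws are requested, and average over the auxiliary randomisation. This defines a function $\mathcal V_q(z_1,\dots,z_k)$ of $k$ draws, with values in $L^1(\mathbb R)$. Lemma 8(a) and Cauchy–Schwarz give
$$
\Big\|\int\mathcal V_q\,d(\Pi_q')^k-\Omega F\{\Omega(\cdot-\vartheta_q)\}\Big\|_1\le2e^le^{-ck/2}\le\gamma/8\tag{10}
$$
for small $c_2$ and large $k$.

When at most $k$ draws are used, $\sum_i(\tau_i+1)\le k$ and $|Z_i|\le\sigma\rho^{-\tau_i}$. Since $\Omega/N\le C$, we have $|\Phi(\omega)|\le e^{Ck}$ for complex $|\omega|\le2\Omega$. Cauchy's estimate for $\Phi'$, and (3) applied with centre zero, give $\|\mathcal V_q\|_1\le e^{Ck}$ for all arguments.

*An unbiased estimator.* For $\mathcal I\subset\{1,\dots,k\}$ define
$$
\mathcal V_{q,\mathcal I}(z_{\mathcal I})=\sum_{\mathcal J\subset\mathcal I}(-1)^{|\mathcal I\setminus\mathcal J|}\mathcal V_q(z_{\mathcal J},0),
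$$
where the arguments outside $\mathcal J$ are the zero pair. Expanding the $k$-fold product of $\Pi_q'=\delta_0+\int(\delta_z-\delta_0)\,\Pi_q(dz)$ gives
$$
\int\mathcal V_q\,d(\Pi_q')^k=\sum_{\mathcal I}\int\mathcal V_{q,\mathcal I}\,d\Pi_q^{|\mathcal I|}.
$$
The $j$-th factorial moment measure of a Poisson process is the $j$-fold product of its intensity. Hence the right side is the expectation of
$$
\nu_q=\sum_{\mathcal I}I_0^{-|\mathcal I|}\sum_{z_{\mathcal I}}\mathcal V_{q,\mathcal I}(z_{\mathcal I}),
$$
where the inner sum runs over ordered tuples of distinct units observed at $d_q$.

If there are $n_q$ such units, then $\|\nu_q\|_1\le e^{Ck}(1+2n_q/I_0)^k$. A Poisson variable with mean at most $I_0$ has $L^{2k}$ norm at most $I_0+2k$. As $k/I_0\le Cx$,
$$
(\mathbb E\|\nu_q\|_1^2)^{1/2}\le e^{Ck}(3+4k/I_0)^k\le\exp\{Ck\log(e+x)\}\le Q^{1/4}
$$
for small $c_1$.

*Selection.* Form $T$ from these $\nu_q$ by (2), with $m=Q$. Say that $f$ beats $g$ if $T(f,g)>0$, and minimise $\operatorname{rad}$ as before. By Lemma 8(b), $\max|T-\mathbb ET|\le CQ^{-1/4}\le\gamma/8$ with probability at least $1-\eta/4$.

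Let $f$ be the net point nearest $\mu$. As in Lemma 9, $\bar\delta\le Cn^{-1/2}$ with probability at least $1-\eta/4$. On these events, (6) and (10) give
$$
T(f,g)\ge\tfrac12S(c\Omega\|f-g\|)-\tfrac12(1-\gamma)-\gamma/4>0
$$
whenever $\|f-g\|>C(\Omega^{-1}+n^{-1/2})$. The final argument of Lemma 9 now bounds the error by $C/L$. ∎
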